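# A Cubic Load Law for Compressive Data Collection over Memoryless Planar Routing

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In compressive data collection, each packet brings the sink one linear combination of the readings on its route. We ask how well the routes can be chosen when packets are neither merged nor duplicated. Consider $N$ sensors in any acyclic planar network, each drawing its next hop from a fixed distribution. We prove that if every $K$-sparse vector of readings can be estimated to relative error $1/2$ from at most $cN$ packets, then the mean cube of the node loads is $\Omega(K^2)$. For a square grid that drains to the sink along two sides, with freely placed sources, we give matching routings. If loads may differ by a factor $\xi$, the optimal number of packets there is $\min\{N,\sqrt N\max\{(K/\xi)^{2/3},K^{1/2}\}\}$, up to a factor $O(\log N)$. Thus load balancing can cost a polynomial factor. On the grid, this cost disappears when nodes use one bit about the previous hop.**

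## I. Introduction

A sensor network can save energy by compressing readings while it forwards them. In the CDC scheme of Liu et al. [1], a packet moves to a random neighbor nearer the sink, and every node it meets adds or subtracts its reading. The forwarding is modeled as a Markov chain, and its randomness is meant to spread the load.

The analysis in [1] treats the nodes on a route as independent samples. Its bound on the number of packets is quadratic in the sparsity $K$ and increases with the nonuniformity $\xi$, the ratio of the largest visiting probability to the smallest. The exact influence of $\xi$ is left open there.

A route, however, is a connected path, and in a planar network two streams of packets can cross only at a node. A node that ignores where packets came from mixes the two streams. We show that this limits every Markov routing on an acyclic planar network, whatever coefficients and estimator are used.

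*Main Contributions*: Firstly, we prove an inequality between sparsity and loads for every acyclic planar network, with arbitrary degrees, sources and forwarding probabilities. For memoryless routing with at most $cN$ packets, it forces a load of order $K^{2/3}$, where the usual cut argument gives $K^{1/2}$. Secondly, on the grid we determine the optimal number of packets for all $K$ and $\xi$, up to a factor $O(\log N)$. Well-placed nonuniformity *reduces* this number, until $\xi$ reaches $K^{1/4}$. Finally, we show that one bit of memory minimizes both the packet count and the peak load on the grid, up to the same factor. The lower bounds concern worst-case sparse readings. The upper bounds hold in every orthonormal basis.

Section II collects elementary bounds, and Section III gives the model. Section IV states the results and Section V compares them. Section VI discusses related work, and Section VII concludes. The remaining proofs are in the appendix.

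## II. Observations

### A. Schemes and Hitting Counts

A network is a finite directed acyclic graph with a sink. The other vertices are *nodes*. Of these, $N$ are *sensors*, which hold one snapshot $U\in\mathbb R^N$.

A *scheme* sends $L$ packets in expectation. Each is born at a node, follows links to the sink, and delivers one linear combination of the readings on its route. Routes and coefficients may be random. They are independent of $U$ and known to the sink. We count packets, not header bits.

A scheme *collects $K$-sparse data* if, for every $U$ with at most $K$ nonzero readings, its estimate satisfies $\|\hat U-U\|_2\le\|U\|_2/2$ with probability at least $2/3$. Throughout, $1\le K\le N$.

Let $h(S)$ be the expected number of packets that visit a set $S$. The *load* of a node is $\ell_v=h(\{v\})$. A dimension count gives the following.

**Lemma 1** *If a scheme collects $K$-sparse data, then every set $S$ of sensors satisfies*
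$$h(S)\ge \tfrac14\min\{|S|,K\}. \tag{1}$$

### B. The Grid

The *grid* has $N=w^2$ sensors $(x,y)\in\{1,\dots,w\}^2$, with $w\ge 2$. Each has a *left* link to $(x-1,y)$ and a *down* link to $(x,y-1)$. Links that leave the square end at the sink. This removes the unavoidable crowding around a point sink, so that equal loads are possible.

A route has fewer than $2w$ sensors, and fewer than $2w$ sensors adjoin the sink. Hence
$$\sum_v\ell_v\le 2wL,\qquad \max_v\ell_v\ge \frac{L}{2w}. \tag{2}$$

### C. Consequences of (1) on the Grid

*Sources*: If births are uniform, as in [1], the sensor $(w,w)$ has load $L/N$, so $L\ge N/4$. We therefore let the designer place the sources.

*Cuts*: Cut the grid into tiles of side $a=\lfloor\sqrt K\rfloor$, with smaller tiles at the border. The hitting counts of the tiles sum to at least $N/4$, and a route meets at most $4w/a$ tiles. So every routing needs
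$$L\ge aw/16\ge\sqrt{KN}/32. \tag{3}$$

*Trees*: Suppose every next hop is fixed. A sensor whose subtree has at least $K$ sensors has load at least $K/4$. By (2) there are at most $8wL/K$ such sensors. The others lie in disjoint subtrees of size less than $K$, each visited only by packets born in it, so they number at most $4L$. Thus $L=\Omega(\min\{N,K\sqrt N\})$.

## III. System Model and Design Overview

### A. Network Model

A node is *memoryless* if every packet there draws its next link from one fixed distribution, independently of its past. This is the Markov model of [1].

A node is *steering* if the distribution may also depend on the link by which the packet arrived, with a separate distribution for packets born there. A routing is *local* if every node is of one of these two kinds, and *memoryless* if all nodes are memoryless. All packets use the same forwarding tables.

*Notations*: Put $\pi_v=\ell_v/L$. The *nonuniformity* is $\max\pi_v/\min\pi_v$ over the sensors. A network is *planar* if its graph, including the sink, is planar. All implicit constants are absolute.

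### B. Data Model

For the upper bounds, fix an orthonormal basis $\Psi=[\psi_1,\dots,\psi_N]$, which only the sink needs to know. Write $U=\Psi\theta$. As in [1], we assume that the best $K$-term approximation $U_K$ satisfies
$$\|U-U_K\|_2^2\le\eta\|U\|_2^2. \tag{4}$$
Unlike [1], we place no bound on $\|U\|_\infty/\|U\|_2$.

The lower bounds are stated for the standard basis. If every standard basis vector has at most $s\le K$ nonzero coefficients in $\Psi$, they also hold for $\Psi$, with $K$ replaced by $\lfloor K/s\rfloor$. For the two-dimensional Haar basis, $s=1+3\log_2w$. We claim no lower bound for data known to be sparse in the Fourier basis.

### C. Design Overview

The following picture motivates the results. Suppose the typical load on the grid is $\lambda$ and each node tosses a fair coin. A packet drifts about $a$ lanes sideways in $a^2$ hops. A strip of width $a$ and length $a^2$ therefore holds $a^3$ sensors but meets only about $\lambda a$ packets. Taking $a^3=K$ suggests $\lambda\gtrsim K^{2/3}$.

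***Key Issue***: An arbitrary network has no such strips. Its traffic may spiral, merge, pass through hubs or be born anywhere. We construct substitutes by measuring width in units of traffic. In these units a memoryless node displaces $\ell_v$ packets by about $\ell_v$ each, for a total squared displacement of order $\ell_v^3$. This also suggests a design: concentrate traffic where the coins are tossed.

## IV. Design

### A. The Cubic Load Law

**Theorem 1** *There is an absolute constant $C$ with the following property. If a scheme with local routing on an acyclic planar network collects $K$-sparse data, then*
$$N\le C\Bigg(L+\sum_{v\ \mathrm{memoryless}}\ell_v\min\Big\{1,\frac{\ell_v}K\Big\}^2+\sum_{v\ \mathrm{steering}}\ell_v\min\Big\{1,\frac{\ell_v}K\Big\}\Bigg). \tag{5}$$
*In particular, if the routing is memoryless and $L\le N/(2C)$, then*
$$\sum_v\ell_v^3\ge \frac{NK^2}{2C}. \tag{6}$$

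### B. An Estimator for Correlated Routes

Suppose the routes are independent and identically distributed, with every $\pi_v>0$. Let $\pi_{uv}$ be the probability that a route visits both $u$ and $v$, so that $\pi_{vv}=\pi_v$. Define
$$G_{uv}=\frac{\pi_{uv}}{\pi_u\pi_v},\qquad \Lambda_K=\max_u\ \max_{|S|\le K}\ \sum_{v\in S}G_{uv}.$$

Sensor $v$ scales its reading once by $\pi_v^{-1/2}$. It adds the result to each passing packet with an independent fair sign. A packet thus delivers $\langle a,U\rangle$, where $a_v=\pm\pi_v^{-1/2}$ on its route and $a_v=0$ elsewhere.

Given $\epsilon,\eta,\delta\in(0,1]$, put $R=1+\lceil\log_4(1/\eta)\rceil$ and $B=\lceil576\Lambda_K/\epsilon\rceil$. Let $T$ be the least odd integer that is at least $8\ln(RN/\delta)$. Start from $\hat\theta=0$ and repeat the following $R$ times.

**Step 1**: Take $T$ fresh batches of $B$ packets. For each packet and each $i$, compute $Y_i=\langle a,U-\Psi\hat\theta\rangle\langle a,\psi_i\rangle$.

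**Step 2**: Add to $\hat\theta_i$ the median of the $T$ batch means of $Y_i$.

**Step 3**: Keep the $\min\{2K,N\}$ entries of $\hat\theta$ largest in magnitude, and set the rest to zero.

**Lemma 2** *For every orthonormal $\Psi$ and every $U$ satisfying (4), the output $\hat U=\Psi\hat\theta$ obeys*
$$\|U-\hat U\|_2^2\le(1+\epsilon)\eta\|U\|_2^2$$
*with probability at least $1-\delta$, using $RTB$ packets. In particular, $O(\Lambda_K\log N)$ packets collect $K$-sparse data.*

### C. Three Forwarding Rules on the Grid

Packets are born on the top and right sides. We treat them as arriving through one of $2w$ virtual entry links.

***Coin Rule***: Choose the entry link uniformly. At each node, go left or down by a fair coin.

***Band Rule***: Fix an integer $b\ge2$. At $(x,y)$, toss a fair coin if $(x-y)\bmod b^2\in\{1,\dots,b-1\}$. Otherwise go down. Packets linger in the diagonal bands, which become heavily loaded. The entry distribution is given in the proof of Lemma 3.

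***Persistent Rule***: Choose the entry link uniformly. At each node, turn with probability $K^{-1/2}$, and otherwise keep the current direction.

The first two rules are memoryless. The third uses one bit, the direction of arrival.

**Lemma 3**

1. *The coin rule has nonuniformity $1$ and $\Lambda_K\le\min\{2N,\,5wK^{2/3}\}$.*
2. *For $2\le b\le K^{1/4}$, the band rule has nonuniformity at most $2(b-1)$ and $\Lambda_K\le\min\{16N,\,152w(K/b)^{2/3}\}$.*
3. *The persistent rule has nonuniformity $1$ and $\Lambda_K\le7w\sqrt K$.*

### D. The Influence of Nonuniformity

**Theorem 2** *On the grid, for $1\le K\le N$ and $\xi\ge1$, put*
$$\Phi=\min\Big\{N,\ \sqrt N\,\max\big\{(K/\xi)^{2/3},\,K^{1/2}\big\}\Big\}.$$

1. *Every scheme that collects $K$-sparse data with memoryless routing of nonuniformity at most $\xi$ has $L=\Omega(\Phi)$.*
2. *Some such routing has $\Lambda_K=O(\Phi)$, so $O(\Phi\log N)$ packets suffice.*
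3. *With unrestricted routing, $\Omega(\sqrt{KN})$ packets are necessary. The persistent rule needs $O(\sqrt{KN}\log N)$ and has equal loads.*

## V. Evaluation

### A. Compared Routings

Our comparison is analytical. Table I lists the optimal packet counts and the peak loads of rules that attain them. The tree bound is attained by sending each packet down a uniformly chosen column, which gives $\Lambda_K=w\min\{K,w\}$.

TABLE I. COSTS ON THE GRID FOR $K\le\sqrt N$, UP TO LOGARITHMIC FACTORS.

| Routing | Packets | Peak load |
|---|---|---|
| Fixed tree | $K\sqrt N$ | $K$ |
| Memoryless, equal loads | $K^{2/3}\sqrt N$ | $K^{2/3}$ |
| Memoryless, $1\le\xi\le K^{1/4}$ | $(K/\xi)^{2/3}\sqrt N$ | $K^{2/3}\xi^{1/3}$ |
| Memoryless, any loads | $K^{1/2}\sqrt N$ | $K^{3/4}$ |
| Unrestricted (one bit suffices) | $K^{1/2}\sqrt N$ | $K^{1/2}$ |

### B. Results

***Hot Spots***: Let $\mu$ be the peak load. For memoryless routing with $L\le N/(2C)$, inequalities (2) and (6) give
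$$L\mu^2\ge K^2\sqrt N/(4C).$$
Together with (2), this shows that the peak loads in Table I are forced by the packet counts, up to logarithmic factors. Memoryless routing can minimize the packet count or the peak load, but for polynomially large $K$ in this range it cannot do both.

***Independent Sampling***: If sensors entered a packet independently with probability $1/w$, we would have $\Lambda_K\le K+w$. At $K=\sqrt N$, Lemma 2 would then require about $N^{1/2}$ packets. Actual routes with the same visiting probabilities need order $N^{3/4}$, and memoryless ones need order $N^{5/6}$.

***Planarity Is Needed***: Make each of the $2N$ grid links a sensor, and join consecutive links. On this acyclic network the persistent rule is memoryless, with all loads equal to $L/(2w)$. The value of $G$ for two links is at most four times its value for their tails, and each tail has two links. So $\Lambda_K\le56w\sqrt K$, and loads $O(\sqrt K\log N)$ suffice. For $K=w$ large, this violates (6).

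## VI. Related Work

***Compressive data collection***: The bound in [1] extends the sparse random projections of Wang et al. [2]. The scheme of Luo et al. [3] merges packets along a tree, which our model excludes. Quer et al. [4] studied experimentally how routing interacts with the sparsifying basis.

***Constrained measurements***: Xu et al. [5] showed that $O(K\log N)$ path measurements suffice on sufficiently well-connected graphs. Zheng et al. [6] used random walks for data gathering, and Wang et al. [7] measured arbitrary connected sets. These measurements need not progress toward a sink. Bigot et al. [8] proved a limit for sampling along parallel lines, which resembles our tree bound. To our knowledge, no earlier lower bound for sparse recovery separates memoryless from general routing or determines the dependence on $\xi$.

***Markov chains***: The persistent rule adapts the lifted walk of Diaconis et al. [9]; see also [10]. Gerencsér [11] proved that on a cycle every unlifted chain with uniform stationary law needs quadratic time to mix. This is the closest published analogue of Theorem 1 that we know. Our potential argument was suggested by the Dirichlet principle for nonreversible chains [12] and by estimates for products of projections [13]. Our partition plays the role of a planar $r$-division [14], but it counts distinct packets rather than boundary vertices.

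***Estimation***: Lemma 2 is a supporting tool built from known ideas. These are medians of means [1], [2], their use within iterative hard thresholding [15], and keeping $2K$ terms [16].

## VII. Conclusion and Future Work

Memoryless routing on an acyclic planar network obeys a cubic load law. On the grid, this law and the cut bound determine the packet count for every nonuniformity up to a factor $O(\log N)$, and one bit of memory removes the cost of load balancing. We have not determined whether the logarithmic factor is necessary. The effect of packet merging and of correlation across snapshots also remains to be studied.

## Appendix A: Proofs

### A. Lemma 1

*Proof:* Since $h$ is monotone, assume $1\le|S|\le K$. Draw $U$ uniformly from the unit sphere of $\mathbb R^S$, independently of the scheme. Let $P$ be the orthogonal projection onto the span of the packets' coefficient vectors restricted to $S$. Then $E[\operatorname{rank}P]\le h(S)$.

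Given the scheme's randomness, $U'=2PU-U$ is also uniform on the sphere, and it produces the same measurements as $U$. With probability at least $1/3$, the common estimate is within $1/2$ of both vectors. In that event $2\|U-PU\|_2\le1$, so $\|PU\|_2^2\ge3/4$. Hence
$$\tfrac14\le E\|PU\|_2^2=E[\operatorname{rank}P]/|S|\le h(S)/|S|.\qquad\blacksquare$$

### B. Theorem 1

*Proof:* Put $A=K/64$. We sweep through the network and gather most sensors into few sets, each with hitting count at most $15A$. By (1), such sets are small.

Delete all nodes and links of zero load. By (1) no sensor is deleted, and every remaining node has a directed path to the sink. Let $\varphi_e$ be the expected number of packets on link $e$, and $s_v$ the expected number born at $v$.

**Step 1: Islands and circles.** Process the nodes in topological order, tails before heads. An *island* is a connected component, ignoring directions, of the subgraph induced by the processed nodes. Its *mass* is the sum of its $s_v$. No link enters an island. So its mass equals both its hitting count and the total load on the links leaving it.

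Maintain a plane drawing in which every island is contracted to a point and loops are deleted. Give each island a circle whose circumference is its mass. Divide the circle into arcs of length $\varphi_e$, one for each outgoing link, in the cyclic order of the drawing.

*Claim.* Let $v$ be the next node and let $X$ be an island with a link into $v$. The links from $X$ to $v$ form a single closed arc $J_X$, possibly the whole circle. The rest of the circle reappears unchanged as an arc of the new island's circle.

Suppose the first assertion fails. Then four links $e_1,g_1,e_2,g_2$ leave $X$ in this cyclic order, and of these only $e_1,e_2$ enter $v$. The closed curve $e_1\cup e_2$ separates the heads of $g_1$ and $g_2$. Both heads are unprocessed. Their directed paths to the sink avoid $v$ and all processed nodes, since every predecessor of those nodes is processed. So both heads lie on the sink's side of the curve, a contradiction.

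For the second assertion, contract one link from $X$ to $v$. In the cyclic order at $v$, this replaces the link by the run of the other links at $X$. Those not entering $v$ remain consecutive and in order. Contracting the other islands and deleting loops preserves this. The claim follows.

**Step 2: Costs.** An island is *big* if its mass is at least $6A$, and *small* otherwise. A node is *early* if its island is small just after it is processed, and *late* otherwise.

The islands that ever occur are nested or disjoint. So the maximal small ones are disjoint and cover the early nodes. Since $6A<K/4$, (1) bounds the number of sensors in each by four times its mass. Thus there are at most $4L$ early sensors.

For a late node $v$, consider the islands with a link into $v$ just before it is processed. Let $k_v$ be the number of big ones. Let $m_v$ be $s_v$ plus the mass of the small ones. Mass joins a big island only once, so $\sum m_v\le L$.

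If $k_v=0$ then $m_v\ge6A$, so this happens at most $L/(6A)$ times. Processing $v$ changes the number of big islands by $1-k_v$, and that number is never negative. Therefore $\sum|k_v-1|\le L/(3A)$.

Let $d_v=\ell_v\min\{1,\ell_v/A\}^2$ if $v$ is memoryless, and $d_v=\ell_v\min\{1,\ell_v/A\}$ if it is steering. Define
$$c_v=m_v+d_v+2A|k_v-1|,\qquad Q=\sum_{v\text{ late}}c_v\le2L+\sum_vd_v. \tag{7}$$
A late node is *ordinary* if $c_v\le A$, and *exceptional* otherwise.

An exceptional node satisfies
$$\ell_v\le c_v,\qquad k_v\le1+\frac{c_v}{2A}\le\frac{3c_v}{2A}. \tag{8}$$
The first inequality holds because either $\ell_v\le A$ or $\ell_v=d_v$. Sensors have load at least $1/4$, so at most $4Q$ sensors are exceptional.

An ordinary node has $k_v=1$ and $\ell_v\le A$. Write $J=J_X$ for the arc of its big island, so that $|J|\le\ell_v$. By the claim, the new circle arises by replacing $J$ with an arc $J'$ of length $|J|+m_v$. This arc consists of the out-links of $v$ and the remaining links of the absorbed small islands. We identify $J$ with $J'$ by uniform stretching.

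**Step 3: Tents.** A *tent* consists of a function $f$ on the circles, a closed arc called its *core*, and a numerical *account*. A new tent lies on the circle of a big island, and its core has length $A$. Its function equals $2$ within distance $A$ of the core, falls linearly to $0$ at distance $2A$, and vanishes elsewhere.

When a late node $v$ is processed, do the following.

1. Add $c_v$ to the account of every active tent whose closed support meets some $J_X$. Retire those whose account now exceeds $A$.
2. If $v$ is an ordinary sensor, choose a closed arc of length $A$ containing $J$. If it meets the core of an active tent, *assign* $v$ to one such tent. Otherwise create a tent with this arc as its core and with account $c_v$, and assign $v$ to it.
3. Carry the active tents to the new circle, stretching $J$ to $J'$ if $v$ is ordinary.

An exceptional node retires every tent that meets some $J_X$. The other tents are carried over unchanged, by the claim, and extended by zero.

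Stretching shortens no distance and lengthens an arc by at most $m_v\le c_v$. So the active tents always have these properties:

- Their cores are disjoint and have length at least $A$.
- Each $f$ has values in $[0,2]$, is $(2/A)$-Lipschitz, and equals $2$ within distance $A$ of its core.
- Each support is an arc of length at most $6A$.

In particular, the tent to which $v$ is assigned equals $2$ on $J$ and on $J'$.

We now count tents. If a support meets a given arc of length $x$, its core lies within distance $6A$ of that arc. So at most $12+x/A$ active supports meet the arc. An ordinary node therefore charges at most $14$ tents, including a new one.

A tent retired at an ordinary node has received more than $A$, all from ordinary nodes. There are thus at most $14\sum_{v\text{ ordinary}}c_v/A$ such tents. By (8), an exceptional node retires at most $12k_v+\ell_v/A\le19c_v/A$ tents. At most $L/A$ tents are active at the end. Hence
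$$\#\{\text{tents}\}\le(L+19Q)/A. \tag{9}$$

**Step 4: Few packets meet a tent.** Fix a tent, and let $S$ be the set of all sensors ever assigned to it. We show that $h(S)\le15A$.

Let $r_e\varphi_e$ be the expected number of packets that use link $e$ after visiting $S$. View $r$ as a $[0,1]$-valued function on the circles, and put
$$D=\int(f-r)^2.$$
When the tent is created, just before its first sensor is processed, $r=0$ on all circles and $D\le4\cdot5A=20A$. While it is active, both $f$ and $r$ vanish off the circle of its island $X$. So only nodes with a link from $X$ affect $D$.

Let $v$ be such a node, and suppose the tent is not retired at $v$. We update $r$ in two stages. First we pass to the function $r'$ on the new circle that counts only visits to $S$ before $v$. Then we account for the visit to $v$.

Treat births at $v$ as an extra in-link with load $s_v$ and $r=0$. Let $p(g,e)$ be the probability of forwarding from in-link $g$ to out-link $e$. Since the routing is local,
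$$\varphi_e=\sum_g\varphi_g\,p(g,e),\qquad \varphi_er'_e=\sum_g\varphi_g\,p(g,e)\,r_g.$$
Jensen's inequality gives, for every constant $\alpha$,
$$\sum_e\varphi_e(\alpha-r'_e)^2\le\sum_g\varphi_g(\alpha-r_g)^2. \tag{10}$$

If the support misses $J_X$, then $v\notin S$, and (10) with $\alpha=0$ shows that $D$ does not increase.

Otherwise $v$ is ordinary and the tent is charged $c_v$. Let $\bar f$ and $V$ be the mean and variance of $f$ on $J$. They are the same on $J'$. The oscillation of $f$ on either arc is at most $\omega=2\ell_v/A\le2$, so $V\le\omega^2/4\le1$. Expanding the square,
$$\int_{J'}(f-r')^2=|J'|\,V-2\int_{J'}(f-\bar f)\,r'+\int_{J'}(\bar f-r')^2. \tag{11}$$
The added mass $m_v$ arrives with $r=0$. So (10) with $\alpha=\bar f$ gives
$$\int_{J'}(\bar f-r')^2\le\int_J(\bar f-r)^2+4m_v. \tag{12}$$

*Steering node.* Subtract from (11) the same expansion of $\int_J(f-r)^2$. The first terms differ by $m_vV\le m_v$. Each middle term has absolute value at most $2\omega\ell_v$, because $\int_{J'}r'=\int_Jr\le\ell_v$. With (12), the increase in $D$ is at most
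$$5m_v+4\omega\ell_v=5m_v+8d_v.$$

*Memoryless node.* We bound the three terms of (11) separately.

- The first is at most $\ell_v\omega^2/4+m_v=d_v+m_v$.
- The function $r'$ is constant on the out-links of $v$, which cover $J'$ except for length at most $m_v$. Since $\int_{J'}(f-\bar f)=0$, the second term is at most $2\omega m_v\le4m_v$.
- Replacing $r$ on $J$ by its mean $\bar r$ does not change $r'$. So (12) bounds the third term by $|J|(\bar f-\bar r)^2+4m_v\le\int_J(f-r)^2+4m_v$.

The increase in $D$ is therefore at most $d_v+9m_v$.

For both kinds of node, the first stage increases $D$ by at most $9c_v$. Over the life of the tent these increases total at most $9A$.

The second stage matters only if $v\in S$. It replaces $r'$ by $1$ on the out-links of $v$, where $f=2$. Now
$$(2-r')^2-1=(1-r')(3-r')\ge2(1-r').$$
So $D$ drops by at least twice the expected number of packets whose first visit to $S$ is at $v$. Since $D\ge0$ throughout, $2h(S)\le20A+9A$.

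**Step 5: Conclusion.** We have $h(S)\le15A<K/4$, so (1) gives $|S|\le60A$. Every sensor is early, exceptional or assigned to a tent. By (9),
$$N\le4L+4Q+60(L+19Q).$$
Each $d_v$ is at most $64^2$ times the corresponding term of (5). So (7) yields (5), and (6) follows. $\blacksquare$

### C. Lemma 2

*Proof:* Condition on the earlier rounds, and let $x=U-\Psi\hat\theta$. Since $E[aa^{\mathcal T}]$ is the identity, $E[Y_i]=\theta_i-\hat\theta_i$.

A sum of numbers $t_v$ with independent fair signs has fourth moment at most $3(\sum t_v^2)^2$. Apply this and the Cauchy–Schwarz inequality for a fixed route, then average over routes. Since $E[a_u^2a_v^2]=G_{uv}$,
$$E[Y_i^2]\le V_i:=3\sum_{u,v}x_u^2\,G_{uv}\,\psi_i(v)^2.$$
For $|I|\le K$, the weights $\sum_{i\in I}\psi_i(v)^2$ lie in $[0,1]$ and sum over $v$ to at most $K$. Hence $\sum_{i\in I}V_i\le3\Lambda_K\|x\|_2^2$.

Write the vector after Step 2 of the estimator as $\theta+\Delta$. By Chebyshev's inequality, a batch mean has squared error above $4V_i/B$ with probability at most $1/4$. By Hoeffding's inequality, $\Delta_i^2>4V_i/B$ with probability at most $e^{-T/8}\le\delta/(RN)$. So with probability at least $1-\delta$, every round satisfies
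$$\|\Delta_I\|_2^2\le\frac{36\Lambda_K}B\|x\|_2^2\le\frac\epsilon{16}\|x\|_2^2\quad\text{for all }|I|\le3K. \tag{13}$$

Let $S$ index the $K$ largest entries of $\theta$, let $I$ index the kept entries, and put $\sigma^2=\|U-U_K\|_2^2$. We claim that the new squared error is at most $\sigma^2+4\|\Delta_{I\cup S}\|_2^2$. This is clear if all entries are kept.

Otherwise put $M=S\setminus I$ and $F=I\setminus S$. The squared error equals
$$\sigma^2+\|\Delta_I\|_2^2+\|\theta_M\|_2^2-\|\theta_F\|_2^2.$$
Since $|F|=K+|M|\ge2|M|$, the choice of $I$ gives $\|(\theta+\Delta)_M\|_2\le\|(\theta+\Delta)_F\|_2/\sqrt2$. Therefore
$$\|\theta_M\|_2^2\le\Big(\tfrac{\|\theta_F\|_2}{\sqrt2}+\tfrac{\|\Delta_F\|_2}{\sqrt2}+\|\Delta_M\|_2\Big)^2\le\|\theta_F\|_2^2+3\|\Delta_{F\cup M}\|_2^2,$$
which proves the claim.

By (13), a round takes squared error $\mathcal E$ to at most $\sigma^2+\epsilon\mathcal E/4$. After $R$ rounds the squared error is at most
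$$(1+\epsilon/3)\sigma^2+(\epsilon/4)^R\|U\|_2^2\le(1+\epsilon)\eta\|U\|_2^2.$$
For the last assertion, take $\epsilon=1$, $\eta=1/8$ and $\delta=1/3$. $\blacksquare$

### D. Lemma 3

*Proof:* Call $x+y$ the *level* of $(x,y)$. A route between two sensors stays in the square, so its probability can be computed in $\mathbb Z^2$. For any rule,
$$\Lambda_K\le\max_u\sum_vG_{uv}\le\frac{2w}{\min_v\pi_v}. \tag{14}$$
Under the coin and persistent rules, induction from the top right shows that every link is used with probability $1/(2w)$. So $\pi_v=1/w$ for both.

*Coin rule.* If the levels of $u$ and $v$ differ by $t\ge1$, then $G_{uv}$ is zero or of the form $w\binom tj2^{-t}\le w/\sqrt t$. For fixed $u$, each level contributes at most $w$ in total. With $t_0=\lceil K^{2/3}\rceil$,
$$\Lambda_K\le2wt_0+Kw/\sqrt{t_0}\le5wK^{2/3}.$$
The bound $2N$ follows from (14).

*Persistent rule.* Put $\rho=K^{-1/2}$, and let $u$ have a higher level than $v$. If they share a row or column and are $d$ apart, a route through both makes no turn between them. Then $G_{uv}\le w(1-\rho)^{d-1}$.

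Suppose they share neither. A route from $u$ that enters $v$ from above must turn at the first node it reaches in the column of $v$. This has probability at most $\rho$. The same bound holds for entry from the right, so $G_{uv}\le2w\rho$. Since $G$ is symmetric,
$$\Lambda_K\le w(1+4/\rho+2\rho K)\le7w\sqrt K.$$

*Band rule.* The diagonal index $z=x-y$ performs a Markov chain $(z_t)$. It moves by $\pm1$ when $z\bmod b^2\in\{1,\dots,b-1\}$, and by $+1$ otherwise. It never falls below a multiple of $b^2$ that it has reached. From such a multiple it behaves like the absolute value of a simple random walk until it has advanced by $b$. Call this stretch a *crossing*.

Started at a multiple of $b^2$ not exceeding $z$, the chain visits $z$ an expected $g(z)$ times. With $i=z\bmod b^2$,
$$g(z)=\begin{cases}b,&i=0,\\2(b-i),&1\le i<b,\\1,&b\le i<b^2.\end{cases}$$
This holds because a simple random walk from $0$, stopped at $\pm b$, visits each $j$ with $|j|<b$ an expected $b-|j|$ times. From such a start the chain reaches $z$ almost surely. So the expected number of visits from any start is at most $g(z)$.

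The function $g$ satisfies the balance equations of the chain. Give each link of $\mathbb Z^2$ a weight equal to $g$ at its tail times its forwarding probability. Let $Z$ be the total weight of the entry links, and choose the entry link in proportion to its weight. The balance equations give $\pi_v=g(z(v))/Z$. Hence the nonuniformity is at most $2(b-1)$.

The sum of $g$ over a period is $2b^2-b$, and $b^2\le\sqrt K\le w$. The entry links on each side have tails on $w$ consecutive diagonals. So
$$Z\le2\cdot2b^2\lceil w/b^2\rceil\le8w,$$
and (14) gives $\Lambda_K\le16N$.

If $v$ is $t\ge0$ levels below $u$, then
$$G_{uv}=\frac{Z}{g(z(v))}\,P\big(z_t=z(v)\mid z_0=z(u)\big). \tag{15}$$
Fix one of the two sensors and let the other range over a diagonal. Summing (15) over $t$ gives at most $Z$ downstream and at most $Z$ upstream. So each diagonal contributes at most $2Z$ to a row of $G$.

For distant diagonals we need a pointwise bound. Let $\tau$ be the duration of a crossing. Optional stopping of the martingale $\cosh(\alpha W_t)/\cosh^t\alpha$, with $W$ a simple random walk, gives
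$$E[s^\tau]=1/\mathcal T_b(1/s)\qquad(0<s\le1),$$
where $\mathcal T_b$ is the Chebyshev polynomial. Its roots lie in $(-1,1)$, so the identity extends to $|s|=1$. The roots are symmetric about zero and $\mathcal T_b(1)=1$. Hence
$$|\mathcal T_b(e^{i\vartheta})|^2=\prod_{\text{roots }\beta>0}\Big(1+\frac{4\beta^2\sin^2\vartheta}{(1-\beta^2)^2}\Big)\ge1+\frac{b^4\sin^2\vartheta}4.$$
For the inequality we kept only $\beta=\cos(\pi/(2b))$, which has $\beta^2\ge1/2$ and $1-\beta^2\le\pi^2/(4b^2)$.

Let $\Sigma_n$ be the total duration of $n\ge2$ independent crossings. Fourier inversion and Bernoulli's inequality give
$$\max_jP(\Sigma_n=j)\le\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{1+nb^4\sin^2\vartheta/8}=\frac1{\sqrt{1+nb^4/8}}\le\frac3{b^2\sqrt n}. \tag{16}$$

Now suppose $|z(u)-z(v)|\ge(n+1)b^2$ in (15). If $z(v)<z(u)$, then $G_{uv}=0$. Otherwise the chain completes $n$ specified crossings before it reaches $z(v)$. By the strong Markov property, their total duration $\Sigma_n$ is independent of the trajectory with these crossings removed. That trajectory visits $z(v)$ at most $g(z(v))$ times in expectation. Conditioning on it, (15) and (16) give
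$$G_{uv}\le\frac{3Z}{b^2\sqrt n}.$$

Fewer than $2(n+1)b^2$ diagonals are closer than this. Take $n=1+\lceil(K/b^4)^{2/3}\rceil$, so that $n+1\le4(K/b^4)^{2/3}$. Then
$$\Lambda_K\le4Z(n+1)b^2+\frac{3ZK}{b^2\sqrt n}\le19Z(K/b)^{2/3}\le152w(K/b)^{2/3}.\qquad\blacksquare$$

### E. Theorem 2

*Proof:* For part 1, (2) shows that some load is at most $2L/w$. So every load is at most $2\xi L/w$, and $\sum_v\ell_v^3\le8\xi^2L^3/w$. The grid is planar. Theorem 1 therefore gives
$$L\ge\frac N{2C}\qquad\text{or}\qquad L^3\ge\frac{w^3K^2}{16C\xi^2}.$$
Combining this with (3) gives $L=\Omega(\Phi)$.

For part 2, let $b=\min\{\lfloor\xi/2\rfloor+1,\lfloor K^{1/4}\rfloor\}$. Then $2(b-1)\le\xi$ and $b\ge\frac12\min\{\xi,K^{1/4}\}$. Use the coin rule if $b=1$, and the band rule otherwise. Lemma 3 gives nonuniformity at most $\xi$ and
$$\Lambda_K=O\big(\min\{N,w(K/b)^{2/3}\}\big)=O(\Phi).$$
Lemma 2 gives the packet count.

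Part 3 follows from (3), Lemma 2 and part 3 of Lemma 3. $\blacksquare$
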